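# The Error of Empirical Minimization Decreases With the Width of a Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nonconvex class forces an error rate of $1/\sqrt k$ on empirical minimization. We determine how this penalty depends on the size of the model. For two-layer ReLU networks with $d$ inputs, $m$ units and weights in a fixed Euclidean ball, the error of empirical minimization is at most $CM^{-3/(2d)}/\sqrt k$ for every bounded target, where $M\sim\min\{m,k^{d/(2d+3)}\}$. Up to an arbitrarily small power of $k$, no algorithm with values in the class does better, even on noiseless targets. Wide networks are therefore polynomially easier to learn than the narrow networks they contain. The upper bound extends to convex combinations of $m$ elements of any dictionary.**

***Index Terms*—Empirical minimization, function learning, lower bounds, neural networks, nonconvex classes.**

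## I. Introduction

This paper shows that adding parameters to a model can reduce, by a polynomial factor, the number of examples needed to learn it.

Let $F$ be a class of functions on $\Omega$, let $\ell$ be a loss, and let $(X_i,Y_i)_{i=1}^k$ be independent copies of $(X,Y)$. An algorithm is *proper* if it maps the sample to some $\hat f\in F$. Its *error* is

$$\mathbb E\,\ell(\hat f(X),Y)-\inf_{f\in F}\mathbb E\,\ell(f(X),Y),$$

where the first expectation includes the sample. *Empirical minimization* selects a minimizer of $\sum_i\ell(f(X_i),Y_i)$ in $F$. The problem is *agnostic* when $Y$ is arbitrary, and is a *function learning* problem when $Y=T(X)$. The loss is the squared loss unless we say otherwise.

Lee, Bartlett and Williamson [10] identified nonconvexity as a source of slow rates. Mendelson located the responsible targets.

*Theorem 1.1 [19]:* Let $F$ be a bounded $\mu$-Donsker class. Suppose that a bounded function $T$ has two nearest points $f_1,f_2\in F$ in $L_2(\mu)$ whose losses differ on a set of positive measure. Then, for large $k$ and a suitable $\lambda\sim1/\sqrt k$, empirical minimization has error at least $c/\sqrt k$ on the target $(1-\lambda)T+\lambda f_1$.

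Lecué and Mendelson [9] related $c$ to the Gaussian width of the set of nearest points. Faster rates are available away from such targets [20], or under a growth condition on the risk [28]. These results do not say how many nearest points a target can have in a given model, or how far apart they can be. The size of the penalty was thus left undetermined even for the example behind [10], networks with a fixed number of units.

Let $\Omega=[-1,1]^d$ and

$$F_m=\Big\{x\mapsto\sum_{i=1}^m a_i(\langle w_i,x\rangle+b_i)_+\ :\ \sum_{i=1}^m(a_i^2+|w_i|^2+b_i^2)\le2\Big\}.$$

This is the constraint associated with weight decay. By homogeneity it may be replaced by $\sum_i|a_i|\,|(w_i,b_i)|\le1$. The classes $F_m$ increase with $m$. Our main result is the following.

*Theorem 1.2:* Fix $d\ge1$, and put $m_k=\lceil k^{d/(2d+3)}\rceil$ and $M=\min\{m,m_k\}$.

1) For all $m,k$ and every distribution on $\Omega\times[-1,1]$, the error of empirical minimization in $F_m$ is at most
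$$C(d)\,\frac{M^{-3/(2d)}}{\sqrt k}.$$

2) There is a probability measure $\mu$ on $\Omega$, depending only on $d$, with the following property. Let $\eta>0$ and $M\ge m_0(d,\eta)$. For every proper algorithm, which may be randomized and may know $\mu$, there is a target $T:\Omega\to\{-1,1\}$ on which its error is at least
$$c(d,\eta)\Big(\frac M{m_k}\Big)^{\eta}\,\frac{M^{-3/(2d)}}{\sqrt k}.$$
For $d=1$ one may take $\eta=0$.

In particular, if $m=\lceil k^\alpha\rceil$ with $\alpha>0$, the optimal uniform error of a proper algorithm is

$$k^{-\frac12-\frac3{2d}\min\{\alpha,\frac d{2d+3}\}+o(1)},$$

and empirical minimization attains it. The exponent improves strictly with the width until $m$ reaches $m_k$.

Let us compare this with earlier bounds. Estimates based on the size of the weights give $C/\sqrt k$ for every $m$ [1], [2]. When the regression function is a limit of such networks, approximation theory and the geometry of the convex hull give $m^{-1-3/d}+k^{-(d+3)/(2d+3)}$ up to logarithms; see [12], [21], [23], [27]. For $0<\alpha<d/(2d+3)$, both bounds exceed the true error by a power of $k$.

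Lower bounds that use targets in $F_m$ cannot exceed $m/k$, up to logarithms, and this is too small by a power of $k$. The rate $m/k$ is also attained, up to logarithms, by procedures that may leave $F_m$ [13]. The advantage of leaving the class therefore shrinks as $m$ grows, and it ceases to be polynomial at $m_k$.

The upper bound has little to do with the ReLU. For a bounded class $G$, let $\mathrm{conv}_mG$ be the set of convex combinations of at most $m$ of its elements. Given $x_1,\dots,x_N$, identify $g$ with the vector $N^{-1/2}(g(x_i))_{i\le N}$, and let $Z$ be a standard Gaussian vector in $\mathbb R^N$.

*Definition 1.3:* For $n\ge0$, set

$$\tau_n(G)=\sup_{N,\,x_1,\dots,x_N}\ \inf\Big\{\big(\mathbb E\sup_{g\in G}\langle W,g\rangle^2\big)^{1/2}:\ \mathbb E|W-Z|^2\le n\Big\},$$

where the infimum is over random vectors $W$ coupled with $Z$.

Thus $\tau_0$ is the usual Gaussian complexity, up to a constant. The quantity $\tau_n$ is what remains of it after one removes $n$ degrees of freedom from the noise.

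*Theorem 1.4:* Let $G$ be a bounded class, and let $\ell$ satisfy Assumption 2.1 below, as the squared and logistic losses do. For every integer $0\le n\le m/32$ and every distribution, the error of empirical minimization in $\mathrm{conv}_mG$ is at most

$$C(\ell)\Big(\frac{\tau_n(G)}{\sqrt k}+\frac nk\Big).$$

For example, suppose that the $L_2$ covering numbers of $G$ are $O(\varepsilon^{-V})$, uniformly in the measure. This covers VC classes, and the units in the last hidden layer of a deep Lipschitz network with bounded weights whose lower layers have fixed size. A small-ball estimate of Talagrand (see [11]) gives $\Pr(\sup_g|\langle Z,g\rangle|\le\varepsilon)\ge\exp(-C\varepsilon^{-V})$. By Theorem 2.2(a), $\tau_n\le Cn^{-1/V}$. The error is then at most

$$C\min\{m,k^{V/(2V+2)}\}^{-1/V}/\sqrt k,$$

which joins the rate of Theorem 1.1 to the rate for convex hulls in [18].

We stress that the error is always measured against the best element of the same class, and that we make no claim about computation. We do not know whether the factor $(M/m_k)^\eta$ can be removed for $d\ge2$.

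As for notation, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is an $L_2$ norm. Constants $c,C$ may differ between occurrences, and $a\sim b$ means $ca\le b\le Ca$. Empirical minimizers are assumed to exist and to be chosen measurably.

## II. Preliminaries

*Assumption 2.1:* On an interval containing the ranges of all $g\in G$, the loss is bounded and twice differentiable in its first variable. For some $\beta\ge1$, it satisfies $|\ell'|\le\beta$ and $\beta^{-1}\le\ell''\le\beta$ there.

Besides Dudley's entropy bound, we use the following known facts.

*Theorem 2.2:*

(a) (Transportation [25].) If $\Pr(Z\in B)\ge e^{-a}$, there is a random vector $Z'\in B$ with $\mathbb E|Z-Z'|^2\le2a$.

(b) (Gaussian correlation [22].) If $B_1,\dots,B_q$ are closed, convex and symmetric, then $\Pr(Z\in\bigcap_iB_i)\ge\prod_i\Pr(Z\in B_i)$.

(c) (Cuttings [7], [15].) Consider finitely many hyperplanes in $\mathbb R^d$ with nonnegative weights of sum at most 1, and let $s\ge1$. Then $\mathbb R^d$ can be divided into $C(d)s^d$ convex polyhedra, the interior of each meeting hyperplanes of total weight at most $1/s$.

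(d) (Contraction [17].) If the $\phi_i$ are $\beta$-Lipschitz and the $\varepsilon_i$ are independent random signs, then for any index set and any function $H$,
$$\mathbb E\sup_v\Big[\sum_i\varepsilon_i\phi_i(v_i)-H(v)\Big]\le\mathbb E\sup_v\Big[\beta\sum_i\varepsilon_iv_i-H(v)\Big].$$

(e) (Assouad's lemma [26].) Let $Q_\sigma$, $\sigma\in\{-1,1\}^J$, be probability measures, and let $d_H$ be the Hamming distance. If neighbors have Kullback–Leibler divergence at most $1/2$, then every estimator satisfies $\max_\sigma\mathbb E_\sigma d_H(\hat\sigma,\sigma)\ge J/4$.

### A. An Outline of the Proof

For the upper bound, we move the risk minimizer in $\mathrm{conv}\,G$ into $\mathrm{conv}_mG$. The displacement has length $O(\tau_n/\sqrt n)$ and is orthogonal to the gradient of the risk. It follows that all the best approximations of any target lie in one ball of that radius. Ties persist, but they become cheap to resolve incorrectly.

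This is in the spirit of the Shapley–Folkman–Starr theorem [6], [24]. Reducing the support in stages while preserving linear functionals is familiar from the approximation of zonoids [16]; see also [14], [23]. Splitting off a low-dimensional part of the noise follows [4], and offset processes are used as in [13].

For the lower bound we need a target with $2^{cm}$ almost best approximations. They must be tied far more accurately than the approximation error, and they must compete with every network in $F_m$.

Our building block is a zigzag ridge function made of $\nu$ units. It has the property that $p<\nu$ of these units capture less than a fraction $p/\nu$ of its squared norm. The target is a sum of about $2m/\nu$ zigzags, so the best use of $m$ units is to reproduce half of them exactly. Vanishing moments make distinct zigzags almost orthogonal, a device from ridgelet analysis [5] that is also used in [23]. A further term in the target penalizes units placed anywhere else. Finally, we tilt the target toward each of the tied networks, as in Theorem 1.1.

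## III. Detailed Proof

We begin with the upper bounds.

*Lemma 3.1:* Let $G\subset\mathbb R^N$, $n\ge1$ and $\tau>0$. Suppose that $\mathbb E|W-Z|^2\le n$ and $\mathbb E\sup_{g\in G}\langle W,g\rangle^2\le\tau^2$. For every $f\in\mathrm{conv}\,G$ and every linear functional $\Lambda$, there is $f'\in\mathrm{conv}_{32n}G$ with

$$\Lambda f'=\Lambda f,\qquad|f'-f|\le C\tau/\sqrt n.$$

*Proof:* Suppose that $f=\sum_{i\le q}\lambda_ig_i$ with $q>32n$. Let $I$ index the $\lceil q/2\rceil$ smallest weights, each of which is at most $2/q$. Define $B:\mathbb R^I\to\mathbb R^N$ by $Bt=\sum_{i\in I}t_i\lambda_ig_i$. Then $\mathbb E|B^*W|^2\le2\tau^2/q$.

Let $j$ be the number of singular values of $B$ exceeding $8\tau/q$, and let $\Pi$ project onto the corresponding left singular vectors. We have $\mathbb E|\Pi W|^2\le q/32$, so

$$\sqrt j=(\mathbb E|\Pi Z|^2)^{1/2}\le\sqrt n+\sqrt{q/32}.$$

Hence $j\le q/8$.

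Let $E$ consist of the $t$ that are orthogonal to the corresponding right singular vectors and satisfy $\sum_it_i\lambda_i=0$ and $\Lambda Bt=0$. Then $\dim E\ge q/4$, so an extreme point $t$ of $E\cap[-1,1]^I$ has at least $q/4$ coordinates equal to $\pm1$. Changing the sign of $t$ if necessary, at least $q/8$ of them equal $-1$.

Thus $f+Bt$ is a convex combination of at most $7q/8$ points, the value of $\Lambda$ is unchanged, and $|Bt|\le8\tau/\sqrt q$. Repeat until at most $32n$ points remain. The displacements are dominated by a geometric series with sum $C\tau/\sqrt n$. □

*Proof of Theorem 1.4:* Fix $\tau>\tau_n(G)$. Let $R_k$ be the empirical risk and $R_k'$ the empirical risk on an independent sample. Put

$$\bar R=(R_k+R_k')/2,\qquad D=(R_k'-R_k)/2.$$

Since $\mathbb ER_k(\hat f)$ is at most the infimum of the risk, the error is at most $2\mathbb ED(\hat f)$.

Exchange the $i$th examples of the two samples according to independent random signs, and condition on everything except these signs. Then $\bar R$ is fixed and $D$ is a centered Rademacher process. It suffices to bound the conditional expectation $\Delta=\mathbb ED(\hat f)$.

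Identify functions with vectors in $\mathbb R^{2k}$, and let $f_0$ minimize $\bar R$ on the closed convex hull $K$ of $G$. We claim that for every $\lambda>0$,

$$\mathbb E\sup_{f\in K}\big[D(f)-\lambda|f-f_0|^2\big]\le C\Big(\frac\tau{\sqrt k}+\frac n{\lambda k}\Big).\tag{3.1}$$

Indeed, split both terms between the two groups of $k$ points. Apply Theorem 2.2(d), and replace signs by Gaussian variables using Jensen's inequality. For each group, with vectors now in $\mathbb R^k$ and $W$ as in Definition 1.3, it remains to note that

$$\frac C{\sqrt k}\langle Z,f-f_0\rangle-\lambda|f-f_0|^2\le\frac{2C}{\sqrt k}\sup_{g\in G}|\langle W,g\rangle|+\frac{C^2|Z-W|^2}{4\lambda k}.$$

If $n=0$, letting $\lambda\to0$ in (3.1) finishes the proof. Otherwise, apply Lemma 3.1 to the closure of $G$, with $\Lambda=\nabla\bar R(f_0)$. It gives $f_1$ in the closure of $\mathrm{conv}_mG$, independent of the signs, with

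$$\bar R(f_1)\le\bar R(f_0)+C\tau^2/n.$$

The inequality $R_k(\hat f)\le R_k(f_1)$ and strong convexity yield

$$D(\hat f)-D(f_1)\ge\bar R(\hat f)-\bar R(f_1)\ge\frac{|\hat f-f_0|^2}{2\beta}-\frac{C\tau^2}n.$$

Therefore $\mathbb E|\hat f-f_0|^2\le2\beta\Delta+C\tau^2/n$. By (3.1),

$$\Delta\le C\Big(\frac\tau{\sqrt k}+\frac n{\lambda k}+\frac{\lambda\tau^2}n\Big)+2\beta\lambda\Delta.$$

Take $\lambda=\min\{1/(4\beta),\,n/(\tau\sqrt k)\}$. □

Put $\tilde x=(x,1)$ and $G_d=\{\pm\langle\theta,\tilde x\rangle_+:|\theta|\le1\}$, so that $F_m=\mathrm{conv}_mG_d$.

*Lemma 3.2:* $\tau_n(G_d)\le C(d)(n+1)^{-3/(2d)}$.

*Proof:* Fix $x_1,\dots,x_N$. By homogeneity and symmetry, it suffices to consider $g_\theta=\langle\theta,\tilde x\rangle_+$ with $\theta$ on the boundary of $[-1,1]^{d+1}$. The map $\theta\mapsto g_\theta$ is Lipschitz, so Dudley's bound gives $\tau_0\le C$. We may thus assume that $n$ is large.

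Let $s$ be a positive integer, and identify a facet with $[-1,1]^d$. Give weight $1/N$ to each hyperplane $\langle\theta,\tilde x_i\rangle=0$, and weight $1/s$ to each grid hyperplane $\theta_l=j/s$, $|j|\le s$. By Theorem 2.2(c), the facets split into $Cs^d$ convex cells, each crossed by weight at most $1/s$. Every cell has diameter at most $C/s$ and is crossed by at most $N/s$ of the data hyperplanes.

On a cell, write $g_\theta=v_\theta+e_\theta$, where $e_\theta$ consists of the coordinates whose hyperplanes cross the cell. Then $v_\theta$ is linear in $\theta$, and

$$|e_\theta|\le Cs^{-3/2},\qquad|e_\theta-e_{\theta'}|\le Cs^{-1/2}|\theta-\theta'|.$$

The vectors $v_\theta$, over all cells, span a space of dimension at most $Cs^d$. Let $\Pi$ project onto its orthogonal complement. By Dudley's bound and Markov's inequality, for each cell the set

$$\Big\{z:\ \sup_{\theta\text{ in the cell}}|\langle\Pi z,e_\theta\rangle|\le Cs^{-3/2}\Big\}$$

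has Gaussian measure at least $1/2$. By Theorem 2.2(b) and (a), some $Z'$ lies in all these sets and satisfies $\mathbb E|Z-Z'|^2\le Cs^d$.

The vector $W=\Pi Z'$ then satisfies $\mathbb E|W-Z|^2\le Cs^d$ and $\sup_\theta|\langle W,g_\theta\rangle|\le Cs^{-3/2}$. Choose $s=\lfloor cn^{1/d}\rfloor$. □

Part 1) of Theorem 1.2 follows by taking $n=\lfloor M/32\rfloor$, because $M/k\le CM^{-3/(2d)}/\sqrt k$.

### A. Constructing a Target With Many Almost Best Approximations

Write $x=(z,t)\in[-1,1]^{d-1}\times[-1,1]$. Let $\zeta$ have an even $C^\infty$ density with compact support in $(-1,1)^{d-1}$. Let $\mu$ be the product of its law and the uniform law on $[-1,1]$. For $d=1$, the variable $z$ is absent.

For $\xi=(b,s)\in\mathbb R\times\mathbb R^{d-1}$, put $\xi(z)=b+\langle s,z\rangle$. We identify an integer $i$ with the point $(i,0)$.

Fix an integer $r>d$. From now on, constants depend only on $d$ and $r$. Let $\mathcal D_r$ be the space of bounded, compactly supported functions on $\mathbb R$ that are orthogonal to the polynomials of degree less than $r$.

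We will use the following *correction* several times. Any finitely many moments can be prescribed by a smooth, compactly supported function that lies arbitrarily far to the right (or left) and has arbitrarily small $L_2$ and $L_\infty$ norms. To see this, take smooth $\beta_l$ supported in $[1,2]$ and biorthogonal to the relevant monomials, and consider $\sum_l\alpha_lR^{-l-1}\beta_l(t/R)$ as $R\to\infty$.

*Lemma 3.3:* If $\chi\in\mathcal D_r$ and $w$ is a polynomial, then

$$|\mathbb E\,w(\zeta)\chi(\xi(\zeta))|\le C(\chi,w)(1+|\xi|)^{-r}.$$

For $d=1$, the left side vanishes when $|\xi|$ is large.

*Proof:* Let $|\xi|$ be large. The expectation vanishes unless $|s|\ge c|\xi|$. In that case it equals

$$|s|^{-1}\int\chi(t)\,q\big((t-b)/|s|\big)\,dt,$$

where $q$ is the marginal, in the direction of $s$, of $w$ times the density of $\zeta$. The $r$th derivative of $q$ is bounded uniformly in the direction. Subtract the Taylor polynomial of degree $r-1$ in $t$. □

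The next lemma provides the zigzag. Its *knots* are the integers $-N,\dots,N$.

*Lemma 3.4:* There are $N$ and an even function

$$u(t)=\sum_{|i|\le N}c_i(t-i)_+\in\mathcal D_{r+2},$$

with all $c_i\ne0$ and $c_0>0$, such that the following holds for $\nu=2N+1$. For every set $I$ of $p$ knots, $1\le p<\nu$, there is a unit vector $\varphi_I\in\mathcal D_{r+2}$ that is orthogonal to $(t-i)_+$ for all $i\in I$ and satisfies

$$\langle u,\varphi_I\rangle^2>(1-p/\nu)\|u\|^2.\tag{3.2}$$

*Proof:* Let $v$ and $u$ be continuous, affine between consecutive integers, and zero outside $(-N,N)$, with

$$v(i)=(-1)^{i+1},\qquad u(i)=v(i)+N^{-1}q(i/N)\qquad(|i|<N).$$

Here $q(s)=(1-s^2)q_0(s)$, and the polynomial $q_0$, of degree less than $r+2$, is chosen so that $\sum_iu(i)(i/N)^l=0$ for $0\le l<r+2$.

The matrix of this linear system converges to the invertible matrix $\big(\int_{-1}^1(1-s^2)s^{l+l'}ds\big)_{l,l'}$. Its right side consists of bounded alternating sums. Hence, for large $N$, the solution is unique and bounded independently of $N$. By symmetry it is even.

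Since $u$ is the convolution of $\sum_iu(i)\delta_i$ with a hat function, $u\in\mathcal D_{r+2}$. The assertions about the $c_i$ hold for $v$, and therefore for $u$ when $N$ is large.

An affine function on a unit interval with end values $a,b$ has squared norm $(a^2+ab+b^2)/3$. Since $q$ is Lipschitz and $q(\pm1)=0$, each of the $\nu-1$ pieces of $u$ has squared norm $1/3+O(N^{-2})$. In particular,

$$\|u\|^2=(\nu-1)/3+O(1/N).$$

Define the *gain* of a function $f$ on an interval to be the squared norm of its projection onto the affine functions there. For an interval of length $l$ and center $t_0$, the gain is

$$\frac1l\Big(\int f\Big)^2+\frac{12}{l^3}\Big(\int(t-t_0)f\Big)^2.$$

Consider $v$ on an interval of length $l\ge2$ between two knots. The interior pieces of $v$ have integral zero, and their first moments alternate between $1/6$ and $-1/6$.

- If the interval contains neither end piece, the gain is at most $1/24$.
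- If it contains one end piece, the two integrals have absolute values $1/2$ and at most $l/4-1/6$. The gain is at most $l^{-1}-l^{-2}+l^{-3}/3\le7/24$.
- If it contains both, the gain is $O(1/N)$.

Since $\|u-v\|=O(N^{-1/2})$, the gain of $u$ on every such interval is at most $0.3$ for large $N$.

Let $\varphi$ be obtained from $u$ by subtracting its affine projection on each of the $p-1$ intervals between consecutive points of $I$. Then $\langle u,\varphi\rangle=\|\varphi\|^2$. We claim that $\|\varphi\|^2>(1-p/\nu)\|u\|^2$ when $N$ is large.

If $I$ consists of consecutive integers, then $\varphi$ retains exactly $\nu-p$ pieces of $u$. Each has squared norm greater than $\|u\|^2/\nu=1/3-1/(3\nu)+O(N^{-2})$, which proves the claim. Otherwise,

$$\|u\|^2-\|\varphi\|^2\le\frac{p-2}3+0.3+O(1/N),\qquad\frac p\nu\|u\|^2\ge\frac{p-1}3-O(1/N),$$

and the claim follows again. Fix such an $N$.

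Add a correction on the far left so that the restriction of $\varphi$ to $(-\infty,\min I]$ is orthogonal to the affine functions. Then add one on the far right so that $\varphi\in\mathcal D_{r+2}$. Now $\varphi$ is orthogonal to the affine functions on every component of $\mathbb R\setminus I$, and hence to $(t-i)_+$ for $i\in I$. If the corrections are small enough, normalizing gives (3.2). □

Using disjoint bumps and a correction, choose a smooth $\psi\in\mathcal D_r$ such that $\psi(i)=\mathrm{sign}\,c_i$ and $\psi''(i)\ne0$ at every knot, and $|\psi|<1$ elsewhere.

Let $\Phi\subset\mathcal D_{r+2}$ be the finite-dimensional Hilbert space spanned by $u$, $\psi''$ and the $\varphi_I$. Define $\Gamma:\mathbb R^d\to\Phi$ and $\rho:\mathbb R^d\to\mathbb R$ by

$$\langle\Gamma(\xi),\varphi\rangle=\mathbb E\int\varphi(t)(t-\xi(\zeta))_+\,dt,\qquad\rho(\xi)=\langle\Gamma(\xi),\psi''\rangle=\mathbb E\psi(\xi(\zeta)).$$

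Both are continuous, and $\sum_ic_i\Gamma(i)=u$. The second primitive of $\varphi\in\Phi$ belongs to $\mathcal D_r$, so Lemma 3.3 gives

$$\|\Gamma(\xi)\|\le C(1+|\xi|)^{-r}.\tag{3.3}$$

Moreover, $|\rho|\le1$. Equality holds only at the knots, because $\xi(\zeta)$ has a density when $s\ne0$.

*Lemma 3.5:* There is $A>0$ such that for all $p\ge0$, $a_l\in\mathbb R$ and $\xi_l\in\mathbb R^d$,

$$\Big\|\sum_{l\le p}a_l\Gamma(\xi_l)-u\Big\|^2+A\sum_{l\le p}\big(|a_l|-a_l\rho(\xi_l)\big)\ge\Big(1-\frac p\nu\Big)\|u\|^2.$$

*Proof:* The cases $p=0$ and $p\ge\nu$ are immediate. Suppose that the inequality fails for some $1\le p<\nu$ along a sequence $A\to\infty$.

The vectors $y=\sum_la_l\Gamma(\xi_l)$ are then bounded, and $\sum_l|a_l|-\langle y,\psi''\rangle\to0$. Hence the $a_l$ are bounded, and we may assume that they converge. If $a_l$ has a nonzero limit, then $|\rho(\xi_l)|\to1$, so $\xi_l$ converges to a knot along a subsequence. The other terms of $y$ tend to zero.

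The limit of $y$ thus lies in the span of $\{\Gamma(i):i\in I\}$ for a set $I$ of $p$ knots. It is orthogonal to $\varphi_I$ and satisfies $\|y-u\|^2\le(1-p/\nu)\|u\|^2$. This contradicts (3.2). □

We will place zigzags at a small scale $h$. Put

$$g_\xi(z,t)=(t-h\xi(z))_+,\qquad\omega(\xi)=(1+h^2|\xi|^2)^{1/2}.$$

The unit $ag_\xi$ contributes $|a|\omega(\xi)$ to the constraint $\sum_i|a_i||(w_i,b_i)|\le1$. The next lemma adapts $\rho$ to this cost.

*Lemma 3.6:* Let $h$ be small enough and let $j\in\mathbb R^d$ satisfy $h|j|\le1$. There are $\chi_{j,0},\dots,\chi_{j,d-1}$, in a fixed bounded, finite-dimensional subset of $\mathcal D_r\cap C^\infty$, such that

$$\rho_j(\xi)=\mathbb E\Big[\chi_{j,0}(\xi(\zeta))+\sum_{l=1}^{d-1}\zeta_l\chi_{j,l}(\xi(\zeta))\Big]$$

satisfies $c_i\rho_j(i)=|c_i|\omega(j+i)$ at every knot, and

$$|a|\omega(j+\xi)-a\rho_j(\xi)\ge\tfrac12\big(|a|-a\rho(\xi)\big)\qquad(a\in\mathbb R,\ \xi\in\mathbb R^d).\tag{3.4}$$

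*Proof:* Fix a finite-dimensional subspace of $\mathcal D_r\cap C^\infty$ that contains $\psi$ and in which values and first derivatives at the knots can be prescribed. Since $\mathbb E\zeta=0$, at a knot $i$ we have

$$\rho_j=\chi_{j,0}(i),\qquad\partial_b\rho_j=\chi_{j,0}'(i),\qquad\nabla_s\rho_j=\mathrm{Cov}(\zeta)\,(\chi_{j,l}'(i))_{l\ge1}.$$

We can therefore make $\rho_j$ agree to first order with $\mathrm{sign}(c_i)\,\omega(j+\cdot)$ at every knot $i$. As $|\nabla\omega|\le h$, this can be done with $\chi_{j,0}=\omega(j)\psi+O(h)$ and $\chi_{j,l}=O(h)$ for $l\ge1$.

It suffices to prove (3.4) for $a=\pm1$. Outside a fixed ball, Lemma 3.3 gives $|\rho|,|\rho_j|\le1/4$, and (3.4) holds. On that ball, the function

$$E(\xi)=\omega(j+\xi)-a\rho_j(\xi)-\omega(j)(1-a\rho(\xi))$$

is $O(h)$ in $C^2$ and vanishes to first order at the zeros of $1-a\rho\ge0$. These zeros are knots. They are nondegenerate, since the Hessian of $\rho$ at $i$ is $\psi''(i)\,\mathbb E(1,\zeta)(1,\zeta)^{\mathsf T}$. Thus $|E|\le(1-a\rho)/2$ on the ball for small $h$, and (3.4) follows from $\omega(j)\ge1$. □

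We can now prove the geometric statement behind the lower bound.

*Theorem 3.7:* There are $m_0$ and $L_0$ for which the following holds. Given $m\ge m_0$ and $L\ge L_0$, there are

$$J\sim m,\qquad\gamma\sim L^{-3/2}m^{-1-3/(2d)},$$

a continuous function $T_*$, and networks $f_\sigma\in F_m$, $\sigma\in\{-1,1\}^J$, all bounded by $1/2$, such that

$$\|f_\sigma-f_{\sigma'}\|^2\sim\gamma^2d_H(\sigma,\sigma'),\tag{3.5}$$

$$\|f_\sigma-T_*\|^2\le\inf_{f\in F_m}\|f-T_*\|^2+CL^{-r}m\gamma^2.\tag{3.6}$$

For $d=1$, the last term may be omitted.

*Proof:* Write $m=J\nu+q$ with $0\le q<\nu$. Choose a set $\Xi\subset L\mathbb Z^d$ of *sites*, all of norm at most $CLm^{1/d}$, as a disjoint union

$$\Xi=\mathcal J\cup(-\mathcal J)\cup\mathcal S,\qquad|\mathcal J|=J,\quad|\mathcal S|=q.$$

The sites in $\mathcal S$ only serve to occupy the $q$ spare units. Put $h=c/(Lm^{1/d})$, with $c$ so small that $h|j|\le1/(4\sqrt d)$ on $\Xi$.

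For $\varphi\in\Phi$ and $j\in\Xi$, write $t_j=t/h-j(z)$ and define

$$\varphi^j=\sqrt{2/h}\,\varphi(t_j),\qquad V_j=\sqrt{2/h}\,\Big[\chi_{j,0}''(t_j)+\sum_{l\ge1}z_l\chi_{j,l}''(t_j)\Big].$$

If $L_0$ is large, these functions are supported in $|t|<1$. They are then orthogonal to every function that is affine in $t$ for each $z$. The map $\varphi\mapsto\varphi^j$ is an isometry from $\Phi$ into $L_2(\mu)$, and we denote its adjoint by $Q_j$. With $\kappa=h^{3/2}/\sqrt2$, a change of variables gives

$$Q_jg_\xi=\kappa\Gamma(\xi-j),\qquad\langle V_j,g_\xi\rangle=\kappa\rho_j(\xi-j),\qquad\kappa u^j=\sum_ic_ig_{j+i}.\tag{3.7}$$

Since $r>d$, for every $\xi$ we have

$$\sum_j(1+|\xi-j|)^{-r}\le CL^{-r},\tag{3.8}$$

where the sum is over all sites except one nearest to $\xi$. The cross-correlation of two elements of $\Phi$ belongs to $\mathcal D_r$. Lemma 3.3 and (3.8) therefore give

$$\Big\|\sum_j\varphi_j^j\Big\|^2=(1+O(L^{-r}))\sum_j\|\varphi_j\|^2\qquad(\varphi_j\in\Phi).\tag{3.9}$$

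Taking adjoints,

$$\|g\|^2\ge(1-CL^{-r})\sum_j\|Q_jg\|^2\qquad(g\in L_2(\mu)).\tag{3.10}$$

*The networks and the target.* Let $e=\|u\|^2/\nu$. Choose $a_0>0$ with $\|a_0\Gamma(0)\|^2=e$, which is possible because $\rho(0)=1$. Set

$$S=\sum_{j\in\mathcal J}\sum_i|c_i|\omega(j+i)+a_0\sum_{j\in\mathcal S}\omega(j)\sim m,\qquad\gamma=\frac\kappa S,\qquad f_\circ=\frac{a_0}S\sum_{j\in\mathcal S}g_j,$$

and define

$$f_\sigma=f_\circ+\gamma\sum_{j\in\mathcal J}u^{\sigma_jj},\qquad T_0=f_\circ+\gamma\sum_{j\in\mathcal J}(u^j+u^{-j}),\qquad T_*=T_0+A\gamma\sum_{j\in\Xi}V_j.$$

By (3.7), $f_\sigma$ has $m$ units. Since $c_{-i}=c_i$ and $\omega$ is even, their total cost is exactly 1. Thus $f_\sigma\in F_m$.

We have $|f_\circ|\le C/m$, and the other sums are uniformly $O(h)$. All these functions are therefore bounded by $1/2$ when $m_0$ and $L_0$ are large. Also, (3.5) follows from (3.9).

*Comparison with an arbitrary network.* Up to an additive constant, $\gamma^{-2}\|f-T_*\|^2$ equals

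$$H(f)=\gamma^{-2}\|f-T_0\|^2+2A\Big(S-\gamma^{-1}\sum_j\langle V_j,f\rangle\Big).$$

For $f=f_\sigma$, the first term is $J\|u\|^2+O(mL^{-r})$ by (3.9). The second is $O(mL^{-r})$, by (3.7), (3.8), Lemma 3.3 and the values of $\rho_j$ at the knots. It remains to prove that

$$H(f)\ge J\|u\|^2-CmL^{-r}\qquad(f\in F_m).\tag{3.11}$$

Modulo functions that are affine in $t$ for each $z$, every $f\in F_m$ has the form

$$S^{-1}\sum_la_lg_{\xi_l},\qquad\sum_l|a_l|\omega(\xi_l)\le S,$$

with at most $m$ terms. Indeed, units that do not depend on $t$ may be discarded. The others may be rescaled, and reversed using $(-s)_+=s_+-s$.

Assign each $\xi_l$ to a nearest site, let $I_j$ be the set of indices assigned to $j$, and put

$$y_j=\sum_{l\in I_j}a_l\Gamma(\xi_l-j),\qquad\pi_j=\sum_{l\in I_j}\big(|a_l|-a_l\rho(\xi_l-j)\big).$$

Let $v_j=a_0\Gamma(0)$ for $j\in\mathcal S$, and $v_j=u$ at the other sites. By (3.3), (3.7) and (3.8),

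$$\sum_j\big\|\gamma^{-1}Q_j(f-T_0)-(y_j-v_j)\big\|\le CmL^{-r}.$$

The function $\Theta(y)=\min\{\|y\|^2,\|u\|^2\}$ is bounded and Lipschitz. Hence (3.10) gives

$$\gamma^{-2}\|f-T_0\|^2\ge\sum_j\Theta(y_j-v_j)-CmL^{-r}.$$

Similarly, the constraint on the $a_l$, together with (3.4), (3.7) and (3.8), gives

$$S-\gamma^{-1}\sum_j\langle V_j,f\rangle\ge\frac12\sum_j\pi_j-CmL^{-r}.$$

Consequently,

$$H(f)\ge\sum_j\big[\Theta(y_j-v_j)+A\pi_j\big]-CmL^{-r}.$$

For $j\notin\mathcal S$, the bracket is at least $e(\nu-|I_j|)$ by Lemma 3.5. For $j\in\mathcal S$, it is nonnegative and equals $e$ when $I_j$ is empty, so it is at least $e(1-|I_j|)$. The sum is therefore at least

$$e(2J\nu+q-m)=J\|u\|^2.$$

This proves (3.11), and with it (3.6).

When $d=1$, distinct sites do not interact once $L_0$ is large, by the last assertion of Lemma 3.3. All the error terms then vanish. □

### B. The Lower Bound

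*Proof of Theorem 1.2, part 2):* Choose $r>\max\{d,8/\eta\}$, and set

$$\lambda=(M/m_k)^{1+3/(2d)},\qquad L=L_1\lambda^{-1/r},$$

where $L_1\ge L_0$ is a large constant. Apply Theorem 3.7 with $M$ in place of $m$, and put

$$T_\sigma=(1-\lambda)T_*+\lambda f_\sigma.$$

For every $f\in F_m$,

$$\begin{aligned}\|f-T_\sigma\|^2-\|f_\sigma-T_\sigma\|^2&=\lambda\|f-f_\sigma\|^2+(1-\lambda)\big(\|f-T_*\|^2-\|f_\sigma-T_*\|^2\big)\\&\ge\lambda\|f-f_\sigma\|^2-CL^{-r}M\gamma^2.\end{aligned}\tag{3.12}$$

Here (3.6) is needed only when $\lambda<1$, and in that case $M=m$.

First let the labels be random signs with $\mathbb E(Y|X)=T_\sigma(X)$. The divergence between signs with means $a,b\in[-1/2,1/2]$ is at most $\frac43(a-b)^2$. By (3.5), the divergence between the samples for neighboring $\sigma$ is at most

$$Ck\lambda^2\gamma^2\le CL^{-3}\le1/2.$$

Given the output $\hat f$ of the algorithm, let $f_{\hat\sigma}$ be a nearest point to it among the $f_\sigma$. Then $\|\hat f-f_\sigma\|^2\ge c\gamma^2d_H(\hat\sigma,\sigma)$. By Theorem 2.2(e) and (3.12), for some $\sigma$ the error is at least

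$$(c\lambda-CL^{-r})M\gamma^2.$$

Since $L^{-r}=L_1^{-r}\lambda$, for large $L_1$ this is at least

$$c\lambda M\gamma^2\sim L^{-3}\frac{M^{-3/(2d)}}{\sqrt k}\ge c\Big(\frac M{m_k}\Big)^\eta\frac{M^{-3/(2d)}}{\sqrt k}.$$

For $d=1$ there is no error term in (3.12), so we may take $r=2$ and $L=L_1$.

It remains to remove the noise, which we do by a standard randomization (compare [3], [8]). Partition $\Omega$ into cubes of side $\varepsilon$. Let $T$ equal an independent random sign on each cube, whose mean is the value of $T_\sigma$ at the center.

As $\varepsilon\to0$, the probability that two sample points share a cube tends to zero. The law of $(X_i,T(X_i))_{i\le k}$, averaged over $T$, therefore converges in total variation to the law of the noisy sample. Also, $\mathbb E|\langle T-T_\sigma,f\rangle|\to0$ for each $f$. Since $F_m$ is compact in $L_2(\mu)$,

$$\mathbb E\sup_{f\in F_m}|\langle T-T_\sigma,f\rangle|\to0.$$

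The excess risks for $T$ and $T_\sigma$ are bounded, and on $F_m$ they differ by at most four times this supremum. The error of the algorithm on $T$, averaged over $T$, thus converges to its error in the noisy problem. For small $\varepsilon$, some realization of $T$ has at least half that error. □
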